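# The MNL-Bandit with an Adversarial Outside Option

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the MNL-Bandit problem, a retailer repeatedly offers at most $K$ of $N$ products and learns multinomial logit (MNL) demand from the purchases of $T$ customers. The standard policy measures every product against the no-purchase option, whose attraction is assumed constant. That option represents the rest of the market, which is rarely constant. We remove the assumption. Each customer's reservation utility is hidden, and it may be set by an adversary who reacts to past assortments and sales volumes. We give a polynomial-time policy with regret $\tilde O(\sqrt{NT})$ against the best assortment in hindsight. The range of the product attractions enters only through a logarithm. Up to logarithmic factors, this matches the lower bound for a constant, known outside option. The best earlier guarantee we know of for this setting is of order $\sqrt{N^KT}$. As a consequence, competing retailers who see only their own sales reach a coarse correlated equilibrium at the rate at which a monopolist learns. The main tool is a construction of confidence intervals for logit weights that needs no reference alternative and remains valid under adaptive sampling.

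## 1. Introduction

### 1.1 Overview of the problem

Agrawal, Avadhanula, Goyal and Zeevi (2019) showed that a retailer facing unknown MNL demand can achieve regret $\tilde O(\sqrt{NT})$, although there are exponentially many assortments. Their policy repeats an assortment until a customer buys nothing. The number of sales of product $i$ in such an epoch has mean $v_i/v_0$, whatever else is offered. The no-purchase option thus puts all products on one scale.

This places the whole method on the least stable parameter of the model. The weight $v_0$ summarizes competitors' assortments, seasonality and the mix of buyers and browsers. The retailer observes none of these, and some of them respond to its decisions. Changes in $v_0$ also change the right decision. A weak outside option favors a few expensive products, while a strong one favors a broad, attractive selection.

We ask how much of the MNL model is needed for the $\sqrt{NT}$ rate. We show that logit substitution *among the retailer's own products* is enough. The outside option need not be stationary or of logit form.

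**Related literature.** Rusmevichientong et al. (2010) and Sauré and Zeevi (2013) introduced learning under stationary MNL demand. Chen and Wang (2018) proved that the rate of Agrawal et al. (2019) is optimal up to logarithmic factors. Saha and Gaillard (2024) replace epochs by pairwise counts and adaptive pivots. They allow a weak no-purchase option, but keep its weight fixed.

Three papers on changing demand are closest to ours.

- Foussoul et al. (2023) bound dynamic regret by the number of parameter changes or by their total variation.
- Chen et al. (2019) allow a fraction $\epsilon$ of arbitrary customers, at an additional regret proportional to $\epsilon T$.
- Chen et al. (2021) let an adversary choose all the weights in every period. They prove that the minimax regret is then $\Theta_K(\min\{T,\sqrt{N^KT}\})$, the rate obtained by treating assortments as unrelated arms.

The first two guarantees are linear in $T$ when $v_0$ moves by a constant amount in every period. The third covers that case but is exponential in $K$.

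Besbes and Sauré (2016) study assortment competition with known logit demand. Estimation of logit weights without a reference alternative is studied by Hendrickx et al. (2019) for a fixed comparison graph, and by Chierichetti et al. (2026) for freely chosen queries. In our problem, precise estimates have to come from assortments chosen to earn revenue.

### 1.2 Contributions

**Near-optimal regret with an arbitrary outside option.** Under a cardinality constraint, we give a polynomial-time policy with regret $\tilde O(\sqrt{NT})$ (Theorem 1). The bound has no dependence on $K$ and no additive start-up term. Against a benchmark that uses $J$ assortments in succession, it becomes $\tilde O(\sqrt{JNT})$. To our knowledge, the result is new even when reservation utilities are i.i.d. from an unknown distribution.

**Confidence intervals without a reference alternative.** We turn each sale into a comparison between two products and leave its outcome unread until it is needed. This gives valid intervals for ratios of weights. Although there are $N^2$ ratios, the widths encountered over the horizon sum to $\tilde O(\sqrt{NT})$ (Lemma 4.1).

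**General constraints and competition.** The same leading term holds for every family of feasible assortments, with an additive term that is polylogarithmic in $T$ (Theorem 2). Retailers who each run our policy approach a coarse correlated equilibrium at a rate that does not depend on the number of rivals (Corollary 6.1).

**Outline.** Section 2 states the model and Section 3 the policy. Section 4 gives the main theorem and the steps of its proof. Section 5 discusses lower bounds, and Section 6 the extensions. The appendices contain the remaining proofs.

## 2. Problem formulation

**The basic assortment problem.** Product $i\in[N]$, where $N\ge2$, has a known revenue $r_i\in[0,1]$ and an unknown weight $v_i>0$. The feasible family $\mathcal S$ consists of nonempty sets of size at most $K\le N$. Until Section 6 it contains all such sets. Write
$$\theta_i=\log v_i,\qquad V(S)=\sum_{i\in S}v_i,\qquad q_i(S)=\frac{v_i}{V(S)},\qquad \bar r(S)=\sum_{i\in S}q_i(S)r_i .$$

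Customer $t$ values product $i$ at $\theta_i$ plus an independent standard Gumbel variable. She buys the best offered product if its value exceeds her reservation utility $u_t\in[-\infty,\infty]$, which is independent of her Gumbel variables. Let $\nu_t$ be the law of $e^{-u_t}$. When $S$ is offered, her choice $c_t$ satisfies
$$\mathbb P(c_t=i)=q_i(S)\,G_t(V(S))\quad(i\in S),\qquad G_t(x)=\int_{[0,\infty]}(1-e^{-\tau x})\,\nu_t(d\tau).\tag{2.1}$$
With the remaining probability she buys nothing. Let $Y_t$ be the indicator of a sale. The expected revenue is $R_t(S)=\bar r(S)\,G_t(V(S))$.

If $\nu_t$ is exponential with rate $v_{0,t}$, then $G_t(x)=x/(v_{0,t}+x)$. This is the MNL model with no-purchase weight $v_{0,t}$. A point mass $\nu_t$ lets the adversary set the reservation utility itself.

**Admissible markets and policies.** At the start of period $t$, the market chooses $\nu_t$. It may use $\mathbf v$, the history $(S_s,Y_s)_{s<t}$ and its own randomness. It therefore sees what the retailer offered and whether it made a sale, but not which product was sold. Every sequence $(\nu_t)$ fixed in advance is admissible.

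The retailer chooses $S_t\in\mathcal S$ using $(S_s,c_s)_{s<t}$ and private randomness. It never observes $\nu_t$ or $u_t$.

**The online problem.** A sequence of assortments has *$J$ pieces* if it changes at most $J-1$ times. Define
$$\mathrm{Reg}_J(T)=\mathbb E\Big[\max_{(S_t^*)}\sum_{t=1}^T\big(R_t(S^*_t)-R_t(S_t)\big)\Big],$$
where the maximum is over feasible sequences with $J$ pieces. The benchmark is chosen in hindsight, against the realized curves $G_1,\dots,G_T$. When $J=1$ and $G_t(x)=x/(1+x)$, this is the usual MNL-Bandit regret.

## 3. The proposed policy

### 3.1 Challenges and overview

The epoch estimator fails even if $G_t=G$ is constant. Its mean is $q_i(S)\,G(V(S))/(1-G(V(S)))$, which in general depends on $S$. The shares $q_i(S)$, however, are unaffected by the outside option, and our policy is built on them.

Fix a product $k$ as a unit of measurement. The revenue of $S$ is determined by the two numbers $\rho=\bar r(S)$ and $y=V(S)/v_k$, through $R_t(S)=\rho\,G_t(yv_k)$. On each dyadic range of $y$, the function $y\mapsto G_t(yv_k)$ is very close to a polynomial of logarithmic degree. If the ratios of the weights were known, we would therefore face an adversarial linear bandit of dimension $\tilde O(N)$.

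The ratios are needed to accuracy about $\sqrt{N/T}$. Separate experiments of that accuracy would take the whole horizon. We use separate experiments, called *probes*, only for rough estimates. The precise estimates come from the other periods, called *main periods*, in which the linear bandit chooses the assortment.

### 3.2 Details of the policy

Throughout, $C$ denotes an absolute constant that may change from line to line. We assume $T\ge256$, since otherwise our bounds are trivial. Put
$$L=\lceil\log_2(NT)\rceil,\qquad g=2L,\qquad \alpha=\frac1{32L},\qquad d=L+3 .$$

**Certificates.** A *certificate* is a statement $\theta_i-\theta_j\in I$, where $I$ is a closed interval. We regard it as an edge $\{i,j\}$ of length $|I|$. Let $\omega_t$ be the shortest-path distance given by the certificates held at the start of period $t$. Certificates are never discarded, so $\omega_t$ is nonincreasing in $t$.

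The policy computes a vector $\hat\theta_t$ satisfying all its certificates. It sets $\hat v_i=e^{\hat\theta_{t,i}}$ and defines $\hat V$ and $\hat q$ from $\hat{\mathbf v}$. A period is *valid* if every certificate held at its start is correct. In a valid period,
$$|(\theta_i-\theta_j)-(\hat\theta_{t,i}-\hat\theta_{t,j})|\le\omega_t(i,j).\tag{3.1}$$
An assortment $S$ is *ready* at time $t$ if $\omega_t(i,j)\le\alpha$ for all $i,j\in S$.

**Labels and witnesses.** The arms of the linear bandit are *labels* $\lambda=(k,\beta,y,\rho)$, where

- $k\in[N]$ is the unit of measurement;
- the tolerance $\beta$ is a power of two in $[1/T,1/4]$;
- $y\in[1,2N]$, and $T\log y$ is an integer;
- $\rho\in[0,1]$, and $T\rho$ is an integer.

The set $\mathcal A$ of labels satisfies $\log|\mathcal A|\le CL$. Writing $\hat q_i=\hat q_i(S)$, define
$$e_t(\lambda,S)=\max\Big\{\sum_{i\in S}\hat q_i\,\omega_t(i,k),\ \Big|\log\frac{\hat V(S)}{y\hat v_k}\Big|,\ \Big|\sum_{i\in S}\hat q_ir_i-\rho\Big|\Big\},$$
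$$\Omega_t(S)=\frac1T+\sum_{i,j\in S}\hat q_i\hat q_j\,\omega_t(i,j).$$
Let $S\in\mathcal S$ satisfy $\omega_t(i,k)\le\alpha$ for all $i\in S$. We call $S$

- a *witness* for $\lambda$ if $e_t(\lambda,S)\le\beta$ and $\beta\le C_0L\,\Omega_t(S)$;
- a *strong witness* for $\lambda$ if $e_t(\lambda,S)\le\beta/2$ and $\beta\le64\,\Omega_t(S)$.

The absolute constant $C_0\ge64$ is fixed in Appendix B. The first inequality says that $\lambda$ describes $S$ to within $\beta$. The second allows a large tolerance only when offering $S$ is informative.

**Lemma 3.1.** *There is a search, using an expected number of arithmetic operations polynomial in $N$ and $T$, that returns either a witness for $\lambda$ or nothing. It returns a witness whenever a strong witness exists.*

**Main periods.** Labels with the same $k$, $\beta$ and $b=\lceil\log_2y\rceil$ form a *block*. Give each block its own $d$ coordinates, for a total dimension $D\le CNL^3$. Let $\phi(\lambda)\in\mathbb R^D$ equal $(1,s,\dots,s^{d-1})$ on the coordinates of its block, where $s=2^{-b}y-1$, and zero elsewhere.

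For a distribution $p$ on labels, write $\Sigma(p)=\sum_\lambda p(\lambda)\phi(\lambda)\phi(\lambda)^\top$, and let $\Sigma^+$ denote the pseudoinverse. Every set of labels carries a distribution $\pi$ such that each of its vectors $\phi$ lies in the range of $\Sigma(\pi)$ and satisfies $\phi^\top\Sigma(\pi)^+\phi\le2D$. Such a *design* can be computed in polynomial time (Kiefer and Wolfowitz 1960, Khachiyan 1996).

**Algorithm 1 (a main period).** Given an integer $J'$, set $\eta=L\sqrt{J'/(DT)}$ and $\gamma=100\eta D$. Initially $W(\lambda)=1$ for all $\lambda$.

1. Run the search for every label. Call $\lambda$ *active* if a witness $S_t(\lambda)$ is returned.
2. Let $w_t$ be $W$ normalized over the active labels, and let $\pi_t$ be a design for them. Put
$$p_t=(1-\gamma)w_t+\gamma\pi_t,\qquad \Sigma_t=\Sigma(p_t),\qquad \ell_t(\lambda)=\phi(\lambda)^\top\Sigma_t^+\phi(\lambda).$$
3. Draw $\lambda_t\sim p_t$ and offer $S_t=S_t(\lambda_t)$.
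4. For each active $\lambda=(k,\beta,y,\rho)$, with block $B$, compute
$$X_t(\lambda)=Y_t\Big[\rho\,\phi(\lambda)^\top\Sigma_t^+\phi(\lambda_t)+100\beta\sqrt{\frac{\ell_t(\lambda)}{p_t(B)}}\ \mathbf 1\{\lambda_t\in B\}\Big],$$
$$Z_t(\lambda)=X_t(\lambda)+676\,\eta\,\ell_t(\lambda).$$
5. Put $\bar Z_t=\eta^{-1}\log\sum_\lambda w_t(\lambda)e^{\eta Z_t(\lambda)}$. Multiply each active weight $W(\lambda)$ by $e^{\eta(Z_t(\lambda)-\bar Z_t)}$. Then add 1 to every weight, active or not.
6. If $Y_t=1$, run Algorithm 2.

**Algorithm 2 (sealed comparisons).** For each power of two $h\le1/g$, maintain $n_h=\lceil2^{10}g^3L/h^2\rceil$ graphs on $[N]$, called the *layers of level $h$*. They are initially empty, and only nonempty layers are stored.

1. Draw $j_t\sim\hat q(S_t)$ independently of $c_t$. Stop if $j_t=c_t$. Otherwise write $\{c_t,j_t\}=\{i,j\}$ with $i<j$, and choose $h$ with $h/2<\omega_t(i,j)\le h$.
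2. If some layer of level $h$ has no $i$–$j$ path of at most $g$ edges, add the edge $\{i,j\}$ to the first such layer and stop. The edge records $t$ and which endpoint was bought. The latter is *sealed*: it is not consulted until the edge is opened in Step 3.
3. Otherwise choose one such simple path in every layer of level $h$. Open the edges of these paths and delete them. An edge recorded at time $s$ and traversed from $u$ to $u'$ contributes
$$\hat\theta_{s,u}-\hat\theta_{s,u'}+2\big(\mathbf 1\{c_s=u\}-\mathbf 1\{c_s=u'\}\big).$$
Sum the contributions along each path from $i$ to $j$, and let $x$ be the average of the $n_h$ sums. Issue the certificate $|\theta_i-\theta_j-x|\le h/(4g)$.

**Probes.** Assume $K\ge2$. For $K=1$ every assortment is ready and no probes are used. Split the products into $M=\lceil N/(K-1)\rceil\le3N/K$ *batches* of size at most $K-1$, and put
$$\varepsilon=\frac\alpha{100},\qquad m=\Big\lceil\frac{12L}{\varepsilon^2}\Big\rceil,\qquad \zeta=\frac1M\sqrt{\frac{JNm}{T}} .$$

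The policy keeps a growing list of *anchors*. Initially the list holds only a dummy of weight zero, which is never sold. Each anchor $a$ has a *test* with every product $i\ne a$. The test counts the sales $n$ of $i$ and the sales $n'$ of $a$ in those probes of $a$ that include $i$. It is *open* while $n<m$.

**Algorithm 3 (the full policy).** In each period, do the following.

1. Select each pair (anchor $a$, batch) with probability $\zeta$. If a pair is selected, offer $a$ together with the products of the batch whose tests with $a$ are open. If this contains no real product, offer a fixed assortment and ignore the result. With the remaining probability, run Algorithm 1 with $J'=J(L+1)$.
2. When a test reaches $n+n'=m$, it is *decided*. Its verdict is *near* if $m/4\le n\le3m/4$, and *far* otherwise.
3. When a test closes with $n'\ge m/6$, issue the certificate $|\theta_i-\theta_a-\log(n/n')|\le\alpha/4$.
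4. If some non-anchor product has the verdict far with every current anchor, make one such product an anchor.

A step can be undefined because the certificates are inconsistent, no label is active, $\gamma>1/2$, or the probe probabilities sum to more than one. In that case the policy offers a fixed assortment from then on.

**Remark 1 (Prior knowledge).** The policy uses only $N,K,T,J$ and the revenues. Restarting on horizons of doubling length removes the need to know $T$.

**Remark 2 (Estimation approach).** The paths in Algorithm 2 are selected long after their edges were recorded. If the recorded outcomes could influence later assortments, this selection could bias the estimate. Sealing prevents that. Withholding outcomes to preserve independence goes back to Auer (2002). The layers are greedy spanners (Althöfer et al. 1993), bundled as in Koutis (2014). The artificial partner $j_t$ is in the spirit of noise-contrastive estimation (Gutmann and Hyvärinen 2010).

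**Remark 3 (The linear bandit).** Algorithm 1 uses exponential weights with a design (Bubeck et al. 2012) and a variance bonus (Bartlett et al. 2008). The treatment of inactive labels follows Freund et al. (1997), and the added unit of weight follows Herbster and Warmuth (1998). The second term of $X_t$ compensates for the error in a label.

## 4. Main results

**Assumption 4.1.** For some $\kappa\ge2$, not known to the policy, at least one of the following holds.

1. $v_i\le\kappa v_j$ for all products $i,j$.
2. $G_t(x)\le\kappa x/\max_iv_i$ for all $t$ and $x$.

Every instance satisfies the first condition for some $\kappa$, and that condition places no restriction on the outside option. The second condition allows arbitrarily small weights. In the MNL model it says that $v_i\le\kappa v_{0,t}$, so it covers the assumption of Agrawal et al. (2019) that no-purchase is the most likely outcome.

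**Theorem 1 (Performance bound for Algorithm 3).** *Under a cardinality constraint and Assumption 4.1, for every admissible market,*
$$\mathrm{Reg}_J(T)\le C\sqrt{JNT}\,\log^4(\kappa NT).$$
*The policy uses an expected number of arithmetic operations polynomial in $N$ and $T$.*

### 4.1 Proof outline

We first show that the certificates are correct and that the total uncertainty in the offered assortments is small. Next we show that the scores $X_t$ are optimistic, by an amount controlled by that uncertainty. This bounds the regret against ready assortments. Finally, we show that the probes make nearly all of any assortment ready before it has earned much revenue. The proofs are in Appendix A.

### 4.2 Confidence intervals

**Lemma 4.1.** *The probability that Algorithm 2 issues an incorrect certificate in some valid period is at most $1/T$. On every sample path,*
$$\sum_{t\text{ main},\ Y_t=1}\omega_t(c_t,j_t)\le CL^{5/2}\sqrt{NT}.$$

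### 4.3 Optimistic estimates and regret in main periods

In a main period, let $\mathbb E_t$ denote expectation given everything before the draw of $\lambda_t$, including $G_t$. Let $\beta_t$ be the tolerance of $\lambda_t$.

**Lemma 4.2.** *In a valid main period, $\mathbb E_tX_t(\lambda)\ge R_t(S)$ for every active label $\lambda$ and every witness $S$ for it. Moreover,*
$$\sum_\lambda p_t(\lambda)\big(\mathbb E_tX_t(\lambda)-R_t(S_t(\lambda))\big)\le200\sqrt d\ \mathbb E_t[\beta_tY_t].$$

The search may never return the benchmark assortment itself. The next lemma shows that the benchmark is nevertheless represented by a few labels.

**Lemma 4.3.** *Suppose $S\in\mathcal S$ is ready throughout an interval of valid periods. The interval splits into at most $L$ subintervals, on each of which $S$ is a strong witness for one fixed label.*

**Proposition 4.4.** *Suppose $\gamma\le1/2$ and some feasible assortment is ready from the first main period on. Let $\mathcal M$ be the set of valid main periods. Then*
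$$\mathbb E\Big[\max_{(S^\circ_t)}\sum_{t\in\mathcal M}\big(R_t(S_t^\circ)-R_t(S_t)\big)\Big]\le C\big(L^{5/2}\sqrt{J'}+L^4\big)\sqrt{NT},$$
*where the maximum is over feasible sequences with $J'$ pieces such that $S^\circ_t$ is ready at each $t\in\mathcal M$.*

### 4.4 Rough estimates

Let $H=2+2L+\log_2\kappa$.

**Lemma 4.5.** *Suppose $H\zeta M\le1$. With probability at least $1-3/T$, the following hold for as long as the policy's steps are defined.*

1. *All certificates issued by tests are correct, and there are at most $H$ anchors.*
2. *For every $S\in\mathcal S$ there is a sequence of nonempty sets $S^\circ_t\subseteq S$ with $L+1$ pieces, such that $S_t^\circ$ is ready at $t$ and*
$$\sum_t\big(R_t(S)-R_t(S^\circ_t)\big)^+\le CHKm/\zeta+1 .$$

## 5. Lower bounds and near-optimality of the proposed policy

Chen and Wang (2018, Theorem 1) prove that, for $K\le N/4$ and $G_t(x)=x/(1+x)$, every policy has worst-case regret at least $10^{-3}\min\{\sqrt{NT},T\}$. The weights in their instances differ by a factor of at most $3/2$, so Assumption 4.1 holds. Together with Theorem 1, this determines the minimax rate.

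**Corollary 5.1.** *For $K\le N/4$, $T\ge N$ and $J=1$, the minimax regret over the instances and markets satisfying Assumption 4.1 is $\sqrt{NT}$, up to a factor $O(\log^4(\kappa NT))$.*

Randomization is necessary. The next result applies in particular to the epoch-based UCB policy.

**Proposition 5.2.** *There is an MNL instance with $v_i\le v_{0,t}\le4$ on which every deterministic policy has $\mathrm{Reg}_1(T)\ge T/255$ against some admissible market.*

*Proof.* Take $N=2$, $K=1$, $\mathbf v=(1/4,1)$ and $\mathbf r=(1,1/3)$. The two products earn $(1/5,1/6)$ when $v_{0,t}=1$, and $(1/17,1/15)$ when $v_{0,t}=4$. Since $K=1$, the market knows the retailer's entire history and can predict $S_t$. It chooses the value of $v_{0,t}$ that makes $S_t$ the worse product. One product is left out at least $T/2$ times. Always offering it gains at least $2/255$ in each of those periods and loses nothing in the others. ∎

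## 6. Extensions

### 6.1 General feasible families

Algorithms 1 and 2 use the cardinality constraint only for computation. With an exhaustive search for witnesses, Proposition 4.4 holds for every family, including the totally unimodular families of Agrawal et al. (2019). Only the probes need to change.

**Theorem 2 (General constraints).** *Let $\mathcal S$ be any family of nonempty sets of size at most $K$, and let the market be admissible.*

1. *There is a policy that, without knowing $\kappa=\max_{i,j}v_i/v_j$, achieves*
$$\mathrm{Reg}_J(T)\le CL^4\sqrt{JNT}+C\kappa NKL^5 .$$
2. *If nonempty subsets of feasible sets are feasible, there is a policy with $\mathrm{Reg}_J(T)\le CL^4N\sqrt{JKT}$ for all $\mathbf v$.*

*Both policies run in expected polynomial time under partition constraints, with or without an overall cardinality limit.*

The proof is in Appendix C. Partition constraints include joint assortment and price selection from finite price menus.

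### 6.2 Competing retailers

Suppose several retailers have disjoint catalogs, and retailer $n$ has $N_n\ge2$ products and a cardinality limit. In each period they choose assortments simultaneously. One customer then chooses, according to the MNL model, among all offered products and a no-purchase option of weight $v_0$. Each retailer observes only its own sales. Let $\kappa=\max\{2,\max_iv_i/v_0\}$.

**Corollary 6.1.** *Suppose every retailer runs Algorithm 3 with $J=1$ and independent randomness. Let $\sigma$ be the law of the assortment profile in a uniformly random period. Then $\sigma$ is an approximate coarse correlated equilibrium: by deviating to any fixed assortment, retailer $n$ gains at most*
$$C\sqrt{N_n/T}\ \log^4(\kappa N_nT).$$

*Proof.* Retailer $n$ faces (2.1), with $v_{0,t}$ equal to $v_0$ plus the total weight offered by its rivals. When it makes a sale, the rivals see only that they made none. When it does not, the customer's choice among the remaining alternatives does not depend on its assortment. The rivals therefore form an admissible market. The second condition of Assumption 4.1 holds, so Theorem 1 applies. ∎

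## 7. Conclusions and future work

**Summary and main insights.** A stable no-purchase option is not needed for efficient assortment learning. A hidden, adversarial outside option costs only logarithmic factors. The $\sqrt{N^KT}$ lower bound for fully adversarial MNL demand therefore depends on changes in the *relative* attraction of the retailer's own products.

**Limitations and future research.** Our constants and the degree of the running time are large, and we have not tested the policy numerically. The analysis uses the fact that the market does not see which product was sold. For general totally unimodular constraints, we have neither a polynomial-time search nor a $\tilde O(\sqrt{NT})$ bound without the additive term of Theorem 2. A natural next step is to allow a separate hidden shock for each of a few product categories.

## Appendix A. Proof of Theorem 1

We use repeatedly that $e^{-L}\le2^{-L}\le1/(NT)$ and $\alpha\le1/256$.

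### A.1 Properties of the purchase probability

**Lemma A.1.** *Let $G$ have the form in (2.1).*

1. *$G$ is nondecreasing and $G(x)/x$ is nonincreasing. Hence $G(x')\le\max\{1,x'/x\}\,G(x)$.*
2. *For every $x>0$ there is a polynomial $P$ of degree less than $d$ with $|G(x(1+s))-P(s)|\le G(x)/T$ for all $|s|\le1/2$.*

*Proof.* Part 1 holds for each function $1-e^{-\tau x}$, and so for their mixtures.

For Part 2, $G$ extends analytically to the disc $|z-x|<x$. On this disc $\operatorname{Re}z>0$ and $|z|<2x$, so
$$|1-e^{-\tau z}|\le2\min\{1,\tau x\}\le4(1-e^{-\tau x}).$$
Thus $|G(z)|\le4G(x)$. By Cauchy's estimate, every Taylor coefficient of $s\mapsto G(x(1+s))$ has modulus at most $4G(x)$. For $|s|\le1/2$, the terms of degree $d$ and higher total at most $8\cdot2^{-d}G(x)\le G(x)/T$. ∎

### A.2 Proof of Lemma 4.1

We need a standard fact.

**Lemma A.2.** *A multigraph on $N$ vertices with no cycle of length at most $g$ has fewer than $2N$ edges.*

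*Proof.* Otherwise, repeatedly deleting vertices of degree at most two leaves a nonempty subgraph of minimum degree at least three. It has no cycle of length at most $2L$, so a breadth-first search to depth $L$ finds more than $2^L\ge N$ vertices. ∎

**Correctness.** Consider a main period $s$ with a sale. Condition on the past and on the unordered pair $\{c_s,j_s\}=\{u,u'\}$, where $u\ne u'$. The odds that $c_s=u$ are
$$\frac{q_u\hat q_{u'}}{q_{u'}\hat q_u}=e^\Delta,\qquad \Delta=(\theta_u-\theta_{u'})-(\hat\theta_{s,u}-\hat\theta_{s,u'}).$$
They do not depend on $G_s$.

Neither the policy nor the market uses the identity of the purchased endpoint until the edge is opened. We may therefore postpone drawing it until then, without changing the law of the process. In this description, each execution of Step 3 first selects a set of unopened edges and then draws their outcomes independently.

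Two products of a witness are within distance $2\alpha$ of each other. So the level chosen in Step 1 satisfies $h<4\alpha\le1/g$, as required. Suppose Step 3 is executed in a valid period. All earlier periods were then valid, so by (3.1) each selected edge has $|\Delta|\le h$. The mean of its contribution is
$$\hat\theta_{s,u}-\hat\theta_{s,u'}+2\tanh(\Delta/2),$$
which differs from $\theta_u-\theta_{u'}$ by at most $|\Delta|^3/12$. The true differences telescope along each path. Hence the bias of $x$ is at most $gh^3/12\le h/(8g)$.

The average $x$ is a sum of at most $gn_h$ independent terms, each with range $4/n_h$. By Hoeffding's inequality, it deviates from its mean by more than $h/(8g)$ with probability at most
$$2\exp\Big(-\frac{n_hh^2}{512g^3}\Big)\le2e^{-2L}\le T^{-2}.$$
Step 3 is executed at most $T$ times, which proves the first claim.

**Total width.** Fix a level $h$. By Step 2, no layer ever contains a cycle of length at most $g$. Each layer therefore has fewer than $2N$ edges.

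A certificate issued at level $h$ has length $h/(2g)$, and it is issued only when $\omega_t(i,j)>h/2$. Its endpoints were thus not joined by $g$ or fewer earlier certificates of that level. By Lemma A.2, Step 3 is executed fewer than $2N$ times at level $h$.

Each pair assigned to level $h$ either triggers Step 3, is stored and later deleted, or remains stored at the end. The number of such pairs is at most
$$2N+2Ngn_h+2Nn_h\le CNL^5/h^2 .$$
The sum in the lemma is therefore at most $\sum_hh\min\{T,CNL^5/h^2\}$. Splitting this sum over powers of two at $h=\sqrt{NL^5/T}$ bounds it by $CL^{5/2}\sqrt{NT}$. ∎

### A.3 Proofs of Lemmas 4.2 and 4.3

**Lemma A.3.** *In a valid period, suppose $\omega_t(i,k)\le\alpha$ for all $i\in S$, and put $\bar\omega=\sum_{i\in S}\hat q_i\omega_t(i,k)$. Then $0.99\le\hat q_i/q_i\le1.01$ for all $i\in S$, and*
$$\Big|\log\frac{V(S)}{v_k}-\log\frac{\hat V(S)}{\hat v_k}\Big|\le2\bar\omega,\qquad\Big|\bar r(S)-\sum_i\hat q_ir_i\Big|\le2\bar\omega .$$

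*Proof.* Let $\delta_i=(\theta_i-\theta_k)-(\hat\theta_{t,i}-\hat\theta_{t,k})$ and $A=\sum_i\hat q_ie^{\delta_i}$. By (3.1), $|\delta_i|\le\omega_t(i,k)\le\alpha$. Since $q_i=\hat q_ie^{\delta_i}/A$, the ratio $\hat q_i/q_i$ lies in $[e^{-2\alpha},e^{2\alpha}]$.

Next, $|A-1|\le\sum_i\hat q_i|e^{\delta_i}-1|\le2\bar\omega$. The first difference in the lemma is $\log A$. It is at most $A-1$, and at least $-\bar\omega$ by Jensen's inequality. Finally,
$$\|q-\hat q\|_1\le|A-1|+\sum_i\hat q_i|e^{\delta_i}-1|\le4\bar\omega .$$
As the revenues lie in $[0,1]$, the two average revenues differ by at most half of this. ∎

**Proof of Lemma 4.2.** Fix a block $B=(k,\beta,b)$ that contains an active label, and put $\bar G=G_t(2^bv_k)$. Apply Lemma A.1 with $x=2^bv_k$. It gives a vector $\vartheta$, supported on the coordinates of $B$, such that every $\lambda=(k,\beta,y,\rho)\in B$ satisfies
$$|G_t(yv_k)-\vartheta^\top\phi(\lambda)|\le\beta\bar G,\qquad \bar G/2\le G_t(yv_k)\le\bar G .$$

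Let $S$ be any witness for $\lambda$. By Lemma A.3, $|\log(V(S)/(yv_k))|\le3\beta$ and $|\bar r(S)-\rho|\le3\beta$. By Lemma A.1, $G_t(V(S))$ is within a factor $e^{3\beta}$ of $G_t(yv_k)$. Since $\beta\le1/4$, we obtain
$$G_t(V(S))\ge\frac{\bar G}5,\qquad|G_t(V(S))-\vartheta^\top\phi(\lambda)|\le6\beta\bar G,\qquad|R_t(S)-\rho\,\vartheta^\top\phi(\lambda)|\le13\beta\bar G.\tag{A.1}$$

For active $\lambda\in B$, put $z(\lambda)=\sqrt{p_t(B)\ell_t(\lambda)}$. The matrix $\Sigma_t$ is block diagonal, and its range contains $\phi(\lambda)$. Let $\mathbf e$ be the first coordinate vector of $B$. Then $\mathbf e^\top\phi(\lambda)=1$ and $\mathbf e^\top\Sigma_t\mathbf e=p_t(B)$. The Cauchy–Schwarz inequality and a trace computation give, respectively,
$$z(\lambda)\ge1,\qquad\sum_{\lambda\in B}p_t(\lambda)\ell_t(\lambda)\le d.\tag{A.2}$$

Apply the middle inequality of (A.1) to the witnesses returned for the labels in $B$. With Cauchy–Schwarz, it yields
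$$\Big|\mathbb E_t\big[Y_t\,\phi(\lambda)^\top\Sigma_t^+\phi(\lambda_t)\big]-\vartheta^\top\phi(\lambda)\Big|\le6\beta\bar G\sum_{\lambda'\in B}p_t(\lambda')\,|\phi(\lambda)^\top\Sigma_t^+\phi(\lambda')|\le6\beta\bar Gz(\lambda).$$

Let $\bar Y_B=\mathbb E_t[Y_t\mid\lambda_t\in B]$, which is at least $\bar G/5$ by (A.1). The mean of the first term of $X_t(\lambda)$ is within $19\beta\bar Gz(\lambda)\le95\beta\bar Y_Bz(\lambda)$ of $R_t(S)$. The mean of the second term is exactly $100\beta\bar Y_Bz(\lambda)$. Therefore
$$0\le\mathbb E_tX_t(\lambda)-R_t(S)\le200\beta\bar Y_Bz(\lambda).$$
By (A.2) and Cauchy–Schwarz, $\sum_{\lambda\in B}p_t(\lambda)z(\lambda)\le p_t(B)\sqrt d$. Summing over the blocks proves the lemma. ∎

**Proof of Lemma 4.3.** Using the true shares of $S$, define
$$\Omega^*_t=\frac1T+\sum_{i,j\in S}q_iq_j\,\omega_t(i,j).$$
This quantity is nonincreasing in $t$ and lies in $[1/T,1/128]$. Split the interval according to the power of two $\xi$ with $\xi/2<\Omega_t^*\le\xi$. There are at most $L$ subintervals.

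Fix one of them. The products with $q_k\ge1/(2N)$ have total share at least $1/2$. So at the start of the subinterval, one of them satisfies $\sum_iq_i\omega_t(i,k)\le2\xi$. This inequality continues to hold, because $\omega_t$ is nonincreasing.

Take this $k$ and $\beta=16\xi$. Obtain $y$ and $\rho$ by rounding $1/q_k\in[1,2N]$ and $\bar r(S)$ down to their grids. By Lemma A.3, throughout the subinterval we have $\bar\omega\le2.02\xi$ and
$$e_t(\lambda,S)\le2\bar\omega+\frac1T\le6\xi\le\frac\beta2,\qquad \Omega_t(S)\ge0.98\,\Omega_t^*\ge\frac\beta{64}.$$
Since $k\in S$ and $S$ is ready, every product of $S$ is within distance $\alpha$ of $k$. Thus $S$ is a strong witness for $\lambda=(k,\beta,y,\rho)$. ∎

### A.4 Proof of Proposition 4.4

By Lemmas 4.3 and 3.1, some label is active in every valid main period.

**Moment bounds.** The design gives $\ell_t(\lambda)\le2D/\gamma=1/(50\eta)$. We also have $100\beta\le25$, and $1/p_t(B)\le\ell_t(\lambda)$ by (A.2). Hence
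$$|X_t(\lambda)|\le26\max_{\lambda'}\ell_t(\lambda'),\qquad\mathbb E_tX_t(\lambda)^2\le676\,\ell_t(\lambda).$$
Since $\gamma\le1/2$, we have $\eta\le1/200$. It follows that $\eta|X_t|\le1$, $\eta|Z_t|\le1$ and $\mathbb E_tZ_t(\lambda)^2\le C\ell_t(\lambda)$. Below we use $e^x\le1+x+x^2$ for $|x|\le1$.

**The benchmark's revenue.** Step 5 increases the total weight by exactly $|\mathcal A|$, so $1\le W(\lambda)\le(T+1)|\mathcal A|$ at all times. If $\lambda$ is active in every main period of an interval $I$ of valid periods, then
$$\sum_{t\in I\cap\mathcal M}\big(Z_t(\lambda)-\bar Z_t\big)\le\frac{\log((T+1)|\mathcal A|)}\eta\le\frac{CL}\eta.\tag{A.3}$$

The moment bounds give $\mathbb E_t\exp\{\eta(\mathbb E_tX_t(\lambda)-Z_t(\lambda))\}\le1$ for active $\lambda$. Define
$$\Gamma=\max_{\lambda,I}\sum_{t\in I\cap\mathcal M:\ \lambda\text{ active}}\big(\mathbb E_tX_t(\lambda)-Z_t(\lambda)\big),$$
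where $I$ ranges over all intervals, including the empty one. Then $\mathbb Ee^{\eta\Gamma}\le1+|\mathcal A|T^2$, so $\mathbb E\Gamma\le CL/\eta$.

Take any sequence $(S^\circ_t)$ as in the proposition. By Lemmas 4.3 and 3.1, $\mathcal M$ splits into at most $J'L$ intervals. On each of them, one label is always active and has $S^\circ_t$ as a witness. Lemma 4.2 and (A.3) then give, on every sample path,
$$\sum_{t\in\mathcal M}R_t(S_t^\circ)\le\sum_{t\in\mathcal M}\bar Z_t+J'L\Big(\Gamma+\frac{CL}\eta\Big).\tag{A.4}$$

**The policy's revenue.** We have $\bar Z_t\le\sum_\lambda w_t(\lambda)\big(Z_t(\lambda)+\eta Z_t(\lambda)^2\big)$. Also,
$$w_t\le2p_t,\qquad\sum_\lambda p_t(\lambda)\ell_t(\lambda)\le D,\qquad\sum_\lambda w_t(\lambda)R_t(S_t(\lambda))\le\mathbb E_tR_t(S_t)+\gamma .$$
The summands in Lemma 4.2 are nonnegative. So for $t\in\mathcal M$,
$$\mathbb E_t\bar Z_t\le\mathbb E_tR_t(S_t)+C\eta D+400\sqrt d\ \mathbb E_t[\beta_tY_t].\tag{A.5}$$

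The offered set is a witness, so $\beta_t\le C_0L\,\Omega_t(S_t)$. Given a sale, $(c_t,j_t)$ has law $q\otimes\hat q$, and $\hat q\le2q$ by Lemma A.3. Hence
$$\mathbb E_t[\beta_tY_t]\le C_0L\Big(\frac1T+2\,\mathbb E_t[Y_t\,\omega_t(c_t,j_t)]\Big).$$

The event $\{t\in\mathcal M\}$ is determined before $\lambda_t$ is drawn. We may therefore sum (A.5) over $\mathcal M$ and take expectations. With (A.4) and Lemma 4.1, the regret in the proposition is at most
$$\frac{CJ'L^2}\eta+C\eta DT+CL^4\sqrt{NT}.$$
Substituting $\eta=L\sqrt{J'/(DT)}$ and $D\le CNL^3$ completes the proof. ∎

### A.5 Proof of Lemma 4.5

**Lemma A.4.** *Let $\varepsilon\le1/100$ and $m\ge12L/\varepsilon^2$. For each ordered pair of distinct products $(i,j)$, count the sales $n$ of $i$ and $n'$ of $j$ in some periods in which both are offered. Suppose these periods are designated before the customer chooses. With probability at least $1-1/T$, the following hold for all pairs at all times.*

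1. *If $n+n'\ge m$, then $\big|\frac n{n+n'}-\frac{v_i}{v_i+v_j}\big|\le2\varepsilon$.*
2. *If $\min\{n,n'\}\ge m/6$, then $|\log(n/n')-(\theta_i-\theta_j)|\le16\varepsilon$.*

*Proof.* By (2.1), the successive counted sales form an i.i.d. sequence in which $i$ has probability $p=v_i/(v_i+v_j)$. Extend it to length $T$ by independent draws. After $s$ terms, Bernstein's inequality gives $|n-sp|\le\varepsilon(sp+m)$, except with probability $2e^{-\varepsilon^2m/3}\le2e^{-4L}$. The same holds for $n'$, with $1-p$ in place of $p$. Take a union bound over all pairs and all $s\le T$.

Part 1 is now immediate. If $n\ge m/6$, then $|n-sp|\le\varepsilon(sp+6n)$, so $|\log(n/(sp))|\le8\varepsilon$. The same bound for $n'$ gives Part 2. ∎

**Anchors and certificates.** Work on the event of Lemma A.4. Since $16\varepsilon\le\alpha/4$, the certificates issued by tests are correct. Part 1 of that lemma has three further consequences.

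- A near verdict implies $v_i/v_a\in[1/4,4]$.
- A far verdict implies $v_i/v_a\notin[1/2,2]$.
- If $v_i\le4v_a$, the test issues a certificate when it closes.

The weights of any two real anchors thus differ by a factor greater than two. Under the first condition of Assumption 4.1, there are at most $H$ anchors.

Under the second condition, product $i$ sells with probability at most $\kappa v_i/\max_jv_j$ in each period. With probability at least $1-1/T$, no product of weight below $\max_jv_j/(\kappa NT^2)$ is ever sold. Every real anchor has been sold, because its test with the dummy is decided. So again there are at most $H$ anchors.

**Duration of a test.** Fix an anchor $a$ and a batch. Let $U_t$ be the total weight of the products in the batch whose tests with $a$ are open. While $U_t>0$, put
$$\psi_t=\frac{G_t(U_t+v_a)}{U_t+v_a}.$$
Given the past and $G_t$, an open test $(i,a)$ records a sale of $i$ with probability $\zeta v_i\psi_t$. It records a sale of $a$ with probability $\zeta v_a\psi_t$.

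For indicators $I_t$ with conditional means $\mu_t$, the process $\exp\sum_t(\mu_t/2-I_t)$ is a supermartingale. If $\sum_tI_t\le m$ always, then $\sum_t\mu_t\le2m+8L\le3m$, except with probability $e^{-4L}$. By a union bound, with probability at least $1-1/T$ all tests satisfy
$$\sum_{t:\,(i,a)\text{ open}}v_i\psi_t\le\frac{3m}\zeta,\qquad\sum_{t:\,(i,a)\text{ undecided}}(v_i+v_a)\psi_t\le\frac{3m}\zeta .$$
These sums start when $a$ becomes an anchor. Adding the first inequality over the batch gives $\sum_tU_t\psi_t\le3Km/\zeta$.

By Lemma A.1, $G_t(x)\le(U_t+v_a+x)\psi_t$ for every $x>0$. Consequently,
$$\sum_{t:\,(i,a)\text{ undecided}}G_t(x)\le\frac{6Km}\zeta\qquad\text{if }x\le Kv_i,\tag{A.6}$$
$$\frac{v_i}x\sum_{t:\,(i,a)\text{ open}}G_t(x)\le\frac{v_i}x\cdot\frac{3Km}\zeta+\frac{15m}\zeta\qquad\text{if }v_a\le4x.\tag{A.7}$$

**Ready subsets.** Fix $S\in\mathcal S$, put $x=V(S)$, and let $i^*$ be the product of largest weight in $S$. Let $t_0$ be the first period that starts with an anchor $a$ satisfying $v_a/v_{i^*}\in[1/4,4]$. If there is no such period, put $t_0=T+1$.

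Before $t_0$, product $i^*$ is not an anchor and has no near verdict. Step 4 of Algorithm 3 leaves no non-anchor with a far verdict against every anchor. Hence in each period before $t_0$, some test of $i^*$ is undecided. Since $x\le Kv_{i^*}$, (A.6) gives
$$\sum_{t<t_0}G_t(x)\le6HKm/\zeta .$$

For $t\ge t_0$, let $Q_t$ consist of the products of $S$ that either equal $a$ or have a closed test with $a$. Every product of $S$ has weight at most $4v_a$. So each member of $Q_t$ is within distance $\alpha/2$ of $a$, and $Q_t$ is ready. For $t<t_0$, put $Q_t=\emptyset$.

Let $\sigma_t=1-V(Q_t)/x$ be the missing share, which is nonincreasing. Summing (A.7) over $i\in S\setminus\{a\}$ and adding the periods before $t_0$ gives
$$\sum_t\sigma_tG_t(x)\le(6H+18)Km/\zeta.\tag{A.8}$$

Since $G_t(x)/x$ is nonincreasing, every nonempty $Q\subseteq S$ satisfies
$$R_t(S)-R_t(Q)\le\big(1-V(Q)/x\big)\,G_t(x).$$
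Start with $S^\circ_1=\{i^*\}$. For each $j=1,\dots,L$, replace the current set by $Q_t$ at the first time that $\sigma_t\le2^{-j}$. The resulting sequence is ready and has $L+1$ pieces. It satisfies
$$R_t(S)-R_t(S^\circ_t)\le(2\sigma_t+1/T)\,G_t(x).$$
Together with (A.8), this proves the lemma. ∎

### A.6 Completing the proof of Theorem 1

If $\gamma>1/2$, then $T\le CL^3\sqrt{JNT}$. If $K\ge2$ and $H\zeta M>1$, then $T\le H\sqrt{JNmT}$. Since $m\le CL^3$, the theorem is trivial in both cases, so assume neither occurs. For $K=1$, it then follows from Proposition 4.4 and Lemma 4.1.

Let $K\ge2$. By Lemmas 4.1 and 4.5, with probability at least $1-4/T$ all periods are valid, every step is defined, and the conclusions of Lemma 4.5 hold. The complementary event contributes $O(1)$ to the regret.

Take the best benchmark with $J$ pieces. On each piece, replace its assortment by the ready subsets of Lemma 4.5. This gives a ready sequence with $J'=J(L+1)$ pieces. The regret then has three parts.

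- The replacement loses at most $J(CHKm/\zeta+1)\le CH\sqrt{JNmT}$, because $KM\le3N$ and we may assume $J\le T$.
- The expected number of probes made while there are at most $H$ anchors is at most $H\zeta MT=H\sqrt{JNmT}$. Each costs at most 1.
- Singletons are always ready, so Proposition 4.4 bounds the regret in main periods by $CL^4\sqrt{JNT}$.

Since $m\le CL^3$, the total is at most $C\big(L^4+L^{3/2}\log\kappa\big)\sqrt{JNT}$.

For the running time, there are polynomially many labels, and $\hat\theta_t$ solves a system of difference constraints. The remaining operations are shortest-path computations, linear algebra, the design, and the search of Lemma 3.1. ∎

## Appendix B. Proof of Lemma 3.1

The obstacle is that $\Omega_t(S)$ is quadratic in the shares. We reduce it to a constant number of linear statistics, using the following result of Bourgain (1985) and Linial et al. (1995).

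*There is an absolute constant $C_1\ge1$ with the following property. Given a metric $\omega$ on at most $N$ points, one can compute in expected polynomial time a list of 1-Lipschitz real functions such that, for every pair $i,j$, the average of $|f(i)-f(j)|$ over the list is at least $\omega(i,j)/(C_1\log_2N)$.*

Set $C_0=384C_1$.

**The search.** Fix $\lambda=(k,\beta,y,\rho)$ and put $x_i=\hat v_i/\hat v_k$. A strong witness $S$ has $\sum_{i\in S}x_i\in[1/2,3N]$. We may therefore keep only the products with $\omega_t(i,k)\le\alpha$ and $x_i\le3N$. Apply the result above to $\omega_t$ on these products.

For each function $f$ in the list and each value $\mu$ of $f$, assign to product $i$ the vector
$$x_i\cdot\big(1,\ r_i,\ \omega_t(i,k),\ |f(i)-\mu|,\ \mathbf 1\{f(i)\le\mu\},\ \mathbf 1\{f(i)\ge\mu\}\big).$$
All six factors lie in $[0,1]$. Round each coordinate down to a multiple of $1/(100NT)$. There are only polynomially many possible sums of rounded vectors.

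A dynamic program over the products, tracking the rounded sum and the number selected, finds one feasible set for each attainable sum. For partition constraints, it processes the parts in turn and also tracks the number selected from the current part. The search checks all the sets found and returns a witness if there is one among them.

**Correctness.** Let $S$ be a strong witness. By averaging over the list, some $f$ satisfies
$$\sum_{i,j\in S}\hat q_i\hat q_j|f(i)-f(j)|\ge\frac{\Omega_t(S)-1/T}{C_1L}.$$
Let $\mu$ be a value of $f$ that is a median under $\hat q(S)$. By the triangle inequality, $\sum_i\hat q_i|f(i)-\mu|$ is at least half of the left side.

Let $S'$ be the set found with the same rounded sum as $S$. Their unrounded sums differ by at most $1/(100T)$ in each coordinate. Hence $\log\hat V$, and the $\hat q$-averages of the last five factors, differ between $S$ and $S'$ by at most $1/(20T)$. In particular,
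$$e_t(\lambda,S')\le\frac\beta2+\frac1{20T}\le\beta .$$

Under $\hat q'=\hat q(S')$, each of the sets $\{f\le\mu\}$ and $\{f\ge\mu\}$ has mass at least $1/3$. Since $f$ is 1-Lipschitz,
$$\Omega_t(S')\ge\frac1T+\frac13\sum_i\hat q'_i|f(i)-\mu|\ge\frac1T-\frac1{60T}+\frac{\Omega_t(S)-1/T}{6C_1L}\ge\frac{\Omega_t(S)}{6C_1L}\ge\frac\beta{C_0L}.$$
Thus $S'$ is a witness. ∎

## Appendix C. Proof of Theorem 2

As before, both bounds are trivial if $\gamma>1/2$.

**Part 1.** Replace the probes by an initial phase. Put $\varepsilon'=\varepsilon/g$ and $m'=\lceil12L/\varepsilon'^2\rceil\le CL^5$. Go through the pairs $\{i,j\}$ that lie in a common feasible assortment. Skip a pair if it is already joined by a path of at most $g$ certificates. Otherwise offer a feasible assortment containing both products until each has sold at least $m'$ times. With $n$ and $n'$ their sales counts, issue the certificate
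$$|\theta_i-\theta_j-\log(n/n')|\le\frac{\alpha}{2g}.$$

By Lemma A.4, these certificates are all correct with probability at least $1-1/T$. By Lemma A.2, fewer than $2N$ pairs are tested. Once the phase ends, every feasible assortment is ready.

Let $\bar v=\max_jv_j$. By Lemma A.1, an offered product $i$ sells with probability at least
$$\frac{v_i\,G_t(K\bar v)}{K\bar v}\ge\frac{\max_{S\in\mathcal S}R_t(S)}{K\kappa}.$$
In every period of the phase, some offered product still needs a sale. At most $4Nm'$ such sales occur in total. Hence the expected regret of the phase is at most $4\kappa NKm'$, whether or not it ends before $T$.

After the phase, run Algorithm 1 in every period with $J'=J$. Proposition 4.4 and Lemma 4.1 bound the remaining regret by $CL^4\sqrt{JNT}$.

**Part 2.** Make every product an anchor from the start, use batches of one product, and probe only feasible pairs. Probe each ordered pair with probability $\zeta=N^{-1}\sqrt{JKm/T}$. If $\zeta N^2>1$, the bound is trivial.

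In the proof of Lemma 4.5 we may now take $a=i^*$ and $t_0=1$, so Assumption 4.1 is not needed. The subsets constructed there are feasible by hypothesis. By (A.7), replacing the benchmark by these subsets loses at most $J(CKm/\zeta+1)$. The probes cost at most $\zeta N^2T$ in expectation. Both quantities are $O(N\sqrt{JKmT})$. Adding the bound of Proposition 4.4 with $J'=J(L+1)$ proves the claim.

For partition constraints, the running time follows from Appendix B. ∎
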